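\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\XM}{\mathtt{XOR\_MMAP}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ \ }

\title{Proving the Marginal MAP Guarantee of XOR\_MMAP\\ with a Single Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal Maximum A Posteriori (Marginal MAP) problems place a counting task inside an optimization. The $\XM$ algorithm of Xue, Li, Ermon, Gomes and Selman approximates them within a constant factor, using NP oracles and random parity constraints. Its known proof stacks three probability estimates: one for a single hash function, one for an oracle query, and one for the whole run. We give a proof without the two intermediate estimates. We bound the indicator of failure by one explicit polynomial, and take its expectation. The proof is half a page long and invokes no hashing lemma or concentration inequality. It covers the same algorithm, hash families and approximation factor, and it improves the error exponent to its optimal value.
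\end{abstract}

\section{Introduction}

Many questions about a probabilistic model ask for the decision that does best once the uncertain variables have been summed out. This is the Marginal MAP problem, which combines \emph{optimization} with \emph{counting}. Its decision version is $\mathrm{NP}^{\mathrm{PP}}$-complete \cite{PD04}. Counting alone can be approximated with an NP oracle by random hashing \cite{Sto83,VV86,GSS06,EGSS13}: one discards solutions at random and asks whether any is left.

Xue et al.\ \cite{XLEGS16} carried this technique over to Marginal MAP. Their algorithm $\XM$ makes $T$ independently hashed replicates of the counting problem and searches for one decision under which most replicates keep a solution. Their main result, Theorem~3.2, gives a constant factor approximation, and its proof has three layers. A counting lemma imported from Ermon et al.\ \cite{EGSS13}, based on Chebyshev's inequality, controls one replicate (their Theorem~3.1). The relative entropy form of the Chernoff bound and a union bound over decisions then control one oracle query, in two separate claims (their Lemma~3.3). A second union bound controls the run.

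The later work we know of goes in two directions. One applies the method to broader problems. The analysis of Satisfiability Modulo Counting \cite{LJX24} uses the same counting lemma followed by the Chernoff bound, and a lemma of this kind is quoted again in recent work on multi-objective optimization \cite{LJX26}. The other changes the algorithm. Fremont et al.\ \cite{FRS17} reach any desired multiplicative error by building on approximate counters and samplers, which come with analyses of their own.

We propose a direct proof of the theorem of Xue et al. We never estimate the probability that a replicate or a query is wrong. We work with the \emph{number} of solutions left in each replicate, whose first two moments are known exactly, and write down a polynomial in these numbers that is large whenever the final output is wrong. Its expectation factorizes over the replicates, and this finishes the proof.

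The ingredients are classical. Gomes et al.\ \cite{GSS06} already use the first moment against overestimates and the second against underestimates. Multiplying one factor per independent trial is the device behind the bounds of Bernstein, Chernoff and Hoeffding \cite{Hoe63}, and Catoni \cite{Cat12} uses products of quadratics to obtain exponential tails from a variance. A sum in our polynomial does the work of the union bounds. Our contribution is to fit these into one inequality about the output, which replaces the layered analysis and both of the results it imports.

The shorter proof also gives more. For a $16$-approximation it needs about $23$ times fewer replicates, and its error exponent cannot be improved. It certifies the decision found as well as the value, and it allows $T$ to be independent of the number of summed variables.

\section{Preliminaries}

\noindent\textbf{Problem Definition}\ \ We use the notation of \cite{XLEGS16}. Let $\setA=\{0,1\}^m$ and $\setX=\{0,1\}^n$, with $n\ge1$, and call the elements of $\setA$ \emph{strategies}. For a non-negative function $w$ on $\setA\times\setX$, put
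\[
\#w(a)=\sum_{x\in\setX}w(a,x),\qquad \OPT=\max_{a\in\setA}\#w(a).
\]
A multiplicative guarantee presupposes $\OPT>0$, which one oracle call can check. Until Section~\ref{sec:weighted}, $w$ takes values in $\{0,1\}$. We fix an optimal strategy $a^*$ and set $k_0=\lfloor\log_2\OPT\rfloor\in\{0,\ldots,n\}$.

\head{Hashing and Optimization}
A random function $h:\setX\to\{0,1\}^k$ is \emph{pairwise independent} if each value $h(x)$ is uniform and the values at any two distinct points are independent. The standard example is a system of parity constraints, $h(x)=Ax+b \bmod 2$ with $A$ and $b$ uniform.

For each \emph{level} $k=1,\ldots,n$, the algorithm $\XM$ independently draws $T$ pairwise independent functions $h_k^{(1)},\ldots,h_k^{(T)}:\setX\to\{0,1\}^k$. We regard them all as drawn in advance. The number of solutions that survive in replicate $i$ is
\[
Z_i(a,k)=\bigl|\{x\in\setX:\ w(a,x)=1,\ h_k^{(i)}(x)=\mathbf 0\}\bigr|.
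\]
At level $k$, the oracle computes
\[
V_k=\max_{a,x^{(1)},\ldots,x^{(T)}}\ \sum_{i=1}^T w(a,x^{(i)})\,\one{h_k^{(i)}(x^{(i)})=\mathbf 0}
=\max_{a}\ \bigl|\{i: Z_i(a,k)\ge1\}\bigr|.
\]
The level is \emph{accepted} if $V_k>T/2$ and \emph{rejected} otherwise. The output is $2^K$, where $K$ is the largest accepted level, or $K=0$ if there is none.

Two conventions here follow the proofs in \cite{XLEGS16}. A replicate whose hash constraints are inconsistent contributes $0$, and acceptance means a strict majority. The pseudocode there prints the threshold $\lceil T/2\rceil$, which differs from the one in its proofs when $T$ is odd. The Appendix covers that reading too.

\section{Analysis of the XOR\_MMAP Algorithm}

\subsection{Binary Case}

Fix an integer $c\ge2$ and write $s=2^c$. The relative entropy $D(\frac12\|q)=-\ln\bigl(2\sqrt{q(1-q)}\bigr)$ decreases to $0$ on $0<q\le\frac12$. The constant of \cite{XLEGS16} and our constant are, respectively,
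\[
\alpha^*(c)=D\Bigl(\frac12\,\Big\|\,\frac{s}{(s-1)^2}\Bigr),\qquad
\beta(c)=D\Bigl(\frac12\,\Big\|\,\frac1s\Bigr).
\]
Since $1/s<s/(s-1)^2\le4/9$, we have $\beta(c)>\alpha^*(c)>0$. (For $c=1$, $\alpha^*(c)$ is undefined.)

\begin{thm}\label{thm:main}
For every $T\ge1$,
\[
\Pr\bigl[\,|K-k_0|>c\,\bigr]\ \le\ n2^m\Bigl(\frac{2\sqrt{s-1}}{s}\Bigr)^{T}=n2^me^{-\beta(c)T}.
\]
In particular, if $0<\delta<1$ and $T\ge\frac{m\ln2+\ln(n/\delta)}{\alpha^*(c)}$, then with probability at least $1-\delta$ the output of $\XM$ lies in $[2^{k_0-c},2^{k_0+c}]$.
\end{thm}

This interval contains $\OPT$ and its endpoints have ratio $2^{2c}$. The last statement is exactly the $2^{2c}$-approximation established in Theorem~3.2 of \cite{XLEGS16}.

The intuition is as follows. A replicate can mislead the algorithm by keeping a solution where almost none is expected, or by keeping none where many are expected. We give it a factor that is at least $s-1$ if it misleads, at least $1$ always, and less than $2$ on average. A wrong output needs half of the replicates to mislead for one strategy at one level. The product of their factors is then far above its mean.

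\begin{proof}
For a strategy $a$ and a level $k$, the count $Z_i=Z_i(a,k)$ is a sum of $\#w(a)$ pairwise independent indicators of mean $2^{-k}$. It therefore has mean $\mu=2^{-k}\#w(a)$ and variance $\mu(1-2^{-k})\le\mu$. Define
\[
Y_i(a,k)=\begin{cases}
Z_i & \text{if }\mu\le1/s\quad\text{(a \emph{light} pair $(a,k)$)},\\
(1-Z_i/\mu)^2 & \text{if }\mu\ge s\quad\text{(a \emph{heavy} pair)},
\end{cases}
\]
and ignore all other pairs. For each pair, $Y_1,\ldots,Y_T$ are independent and non-negative, with mean at most $1/s$.

If $K>k_0+c$, then level $K$ was accepted, so some $a$ has $Z_i(a,K)\ge1$ for at least half of the indices $i$. The pair $(a,K)$ is light, because $\#w(a)<2^{k_0+1}$. If $K<k_0-c$, then level $k_0-c$ was rejected, so $Z_i(a^*,k_0-c)=0$ for at least half of the indices. The pair $(a^*,k_0-c)$ is heavy, because $\#w(a^*)\ge2^{k_0}$. In both cases some pair has $Y_i\ge1$ for at least $T/2$ indices. Hence, for every choice of the hash functions,
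\begin{equation}\label{eq:key}
\one{|K-k_0|>c}\ \le\ \Phi:=\sum_{(a,k)}\ \prod_{i=1}^T\frac{1+(s-2)\,Y_i(a,k)}{\sqrt{s-1}}.
\end{equation}
Take expectations. There are at most $n2^m$ terms, and each is a product of $T$ independent factors of mean at most
\[
\frac{1+(s-2)/s}{\sqrt{s-1}}=\frac{2\sqrt{s-1}}{s}.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. We now record what else follows from~\eqref{eq:key}. For $\sigma\ge2$ we write $\rho(\sigma)=2\sqrt{\sigma-1}/\sigma$, a decreasing function with $\rho(s)=e^{-\beta(c)}$.

\head{Quality of the Strategy}
Since $\one{\Phi\ge1}\le\Phi$, we have $\Phi<1$ with probability at least $1-n2^m\rho(s)^T$. On this event $|K-k_0|\le c$, and no light pair has survivors in half of its replicates. If $K\ge1$, the strategy $\hat a$ that the oracle finds at level $K$ therefore satisfies
\[
\#w(\hat a)>2^{K-c}\ge2^{k_0-2c}>2^{-2c-1}\,\OPT .
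\]
If $K=0$, then $\OPT<2^{c+1}$, and any strategy that has a solution is within this factor of optimal.

\head{Fewer Replicates}
Theorem~\ref{thm:main} allows $\beta(c)$ in place of $\alpha^*(c)$ in the bound on $T$. The gain is large for the $16$-approximation, where $\alpha^*(2)=\frac12\ln\frac{81}{80}$ and $\beta(2)=\frac12\ln\frac43$, and it fades as $c$ grows. Take $m=20$, $n=40$ and $\delta=10^{-3}$, as in the 2-SAT experiment of \cite{XLEGS16}. The sufficient number of replicates falls from $3938$ to $171$ for $c=2$ and from $81$ to $60$ for $c=3$. It stays at $24$ for $c=5$.

The factor $n$ can also be replaced by $9$. Drop from~\eqref{eq:key} the pairs with $\mu=0$, which never have a survivor. In the term of each remaining pair, replace $s$ by $\sigma=\max\{\mu,1/\mu\}\ge s$. The inequality holds for the same reason as before, and $\mathbb E\,Y_i\le1/\sigma$ shows that this term has mean at most $\rho(\sigma)^T$. For a fixed $a$, the values of $\sigma$ form at most two doubling sequences, each starting at $s$ or above. For $\sigma\ge4$ we have $\rho(2\sigma)^2/\rho(\sigma)^2=(2\sigma-1)/(4\sigma-4)\le7/12$. Summing the geometric series gives
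\[
\Pr\bigl[\,|K-k_0|>c\,\bigr]\le2^m\,\frac{2\rho(s)^T}{1-\sqrt{7/12}}<9\cdot2^me^{-\beta(c)T}.
\]

\head{Optimality of the Exponent}
For general pairwise independent families, $\beta(c)$ cannot be increased. Let $n>c$, and take a single strategy with $2^{n-c}-1$ solutions, so that $k_0=n-c-1$. Identify $\setX$ with the field of $2^n$ elements, and let each hash function of level $k$ be the first $k$ bits of $ux+v$, with $u,v$ independent and uniform. This family is pairwise independent. At level $n$, the event that $u\ne0$ and the root of $ux+v$ is a solution has probability $q=(1-2^{-n})(2^{-c}-2^{-n})$. For odd $T$, the wrong answer $K=n$ thus has probability at least
\[
\binom{T}{(T+1)/2}q^{(T+1)/2}(1-q)^{(T-1)/2}\ \ge\ \frac{\sqrt q}{T+1}\,e^{-D(\frac12\|q)T}.
\]
Given $\gamma>\beta(c)$, choose $n$ so large that $D(\frac12\|q)<\gamma$, and let $T\to\infty$. This rules out every failure bound of the form $C(m,n,c)\,e^{-\gamma T}$.

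\subsection{Extension to the Weighted Case}\label{sec:weighted}

Weights are removed in the usual way, by counting points under the graph of $w$ \cite{EGSS13b,CFMV15,XLEGS16}. We include the step for completeness. Let $w$ be non-negative, $M=\max_{a,x}w(a,x)$ and $r(a,x)=2^nw(a,x)/M$. Add $n$ summed bits, read as an integer $0\le y<2^n$, and set $w'(a,x,y)=\one{y<r(a,x)}$. Each $(a,x)$ then has $\lceil r\rceil\in[r,r+1]$ extensions. Summing over $x$ and maximizing over $a$, we find that the optimum $\OPT'$ of the binary problem $w'$ satisfies
\[
\OPT\ \le\ M2^{-n}\,\OPT'\ \le\ \OPT+M\ \le\ 2\,\OPT .
\]
Theorem~\ref{thm:main}, applied to $w'$, therefore solves the weighted problem at the cost of a further factor $2$. The embedding of \cite{XLEGS16} instead rounds $\max\{1,r\}$ up to a power of two. That number lies in $[r,2r+1]$, and the same computation gives their factor $3$.

\section{Conclusion}

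We proved the approximation guarantee of $\XM$ by taking the expectation of one inequality. The argument needs only the mean and variance of the number of surviving solutions, together with the independence of the replicates. It also gives the optimal error exponent for general pairwise independent hash families. We have not determined whether uniformly random parity constraints admit a larger one.

\section*{Appendix}

\subsection*{Other Readings of the Acceptance Threshold}

The proof of Theorem~\ref{thm:main} uses only that acceptance implies $V_k\ge T/2$ and rejection implies $V_k\le T/2$. It therefore covers the rule $V_k>T/2$ analyzed in \cite{XLEGS16}, the rule $V_k\ge\lceil T/2\rceil$ mentioned in its appendix, and, for even $T$, the rule $V_k>\lceil T/2\rceil$ printed in its pseudocode. For $T=1$ the printed rule never accepts, so it admits no guarantee. We show that it satisfies Theorem~\ref{thm:main} for odd $T\ge3$, a case that the original proof does not address.

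Overestimates are handled as before. They involve only light pairs at levels above $k_0$, so $\Pr[K>k_0+c]\le(n-k_0)2^m\rho(s)^T$. It remains to show that $\Pr[K<k_0-c]\le k_0\,\rho(s)^T$, and we may assume $k_0\ge c+1$.

Let $2\le j\le c$ and $\sigma=2^j$. If level $k_0-j$ is rejected, then $Z_i(a^*,k_0-j)=0$ for at least $(T-1)/2$ indices. The term of this pair in~\eqref{eq:key}, formed with $\sigma$ in place of $s$, is then at least $1/\sqrt{\sigma-1}$. Its mean is at most $\rho(\sigma)^T$, so
\[
\Pr[\text{level }k_0-j\text{ is rejected}]\le\sqrt\sigma\,\rho(\sigma)^T .
\]
The event $K<k_0-c$ requires all these levels to be rejected. If $c\le3$, take $j=c$ and note that $\sqrt s<3\le k_0$. If $c\ge4$, use $j=c-1$ as well. Since $\rho(\sigma)\le2/\sqrt\sigma\le1$ and $T\ge3$, that level is rejected with probability at most $8/\sigma=16/s$. The two levels are independent, so
\[
\Pr[K<k_0-c]\le\frac{16}{s}\,\sqrt s\,\rho(s)^T\le4\rho(s)^T\le k_0\,\rho(s)^T .
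\]

\end{document}
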